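# Optimal Transport Inference in Stochastic Block Models of Unknown Order: A Sharp Penalty Threshold and Exact Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Queric, Vincent-Cuaz, Bouveyron and Corneli proved that the semi-relaxed Gromov–Wasserstein (srGW) estimator is consistent in a dense stochastic block model with a known number of classes. For an unknown number of classes they proposed an $\ell_{1/2}$ penalty of weight $\lambda$, supported by simulations. We prove consistency of the penalized estimator for any number $K\le N$ of available clusters and any edge density $\rho$ with $N\rho\to\infty$, where $N$ is the number of nodes. Recovery of the model has a sharp threshold at a critical weight of order $N^{-1}+\rho^{1/4}\min(K,N\sqrt\rho)N^{-3/2}$, and it persists up to weights of order $\rho$. For weights above the threshold and of order $o(\rho)$, we also determine the exact exponent of the estimation error. The estimated parameters have the same Gaussian limit as if the labels were observed as soon as the degree exceeds one half of the exact recovery threshold. Below one half, they are not $\sqrt N$-consistent.

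## 1 Introduction

A stochastic block model (SBM) describes a random graph through hidden classes of nodes and a matrix of connection probabilities between classes. Gromov–Wasserstein optimal transport summarizes a graph by transporting its nodes onto a smaller weighted graph. Queric et al. [16] connect the two. They show that the srGW barycenter [18] of an SBM graph, computed with the likelihood loss, converges in probability to the connectivity matrix [16, Theorem 2].

That theorem concerns dense graphs, gives no rate, and requires the true number $K^*$ of classes. The method used in practice in [16] starts instead from a large number $K$ of clusters and empties some of them with a concave penalty. Its consistency and the choice of the penalty weight are left open there.

**Inference in SBMs and statistical guarantees.** For known $K^*$, likelihood and variational estimators are consistent [8], and they are asymptotically normal when the degree $d$ satisfies $d/\log N\to\infty$ [5]. Dufour, Naepels and Santoro [12] prove minimax rates for the matrix of edge probabilities, using srGW with the square loss.

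For the labels, Abbe and Sandon [1, 2] found the exact recovery threshold, including when the parameters are unknown. Optimal misclassification exponents appear in [20, 21, 22], and exact recovery by profile likelihood is studied in [4, 10]. Liu, Wang and Yue [15] recently attained the optimal exponent with variational EM, with relative error $O_P(d^{-1/2})$ on the connectivity matrix.

For the selection of $K^*$, sufficient penalties are given in [14, 19]. The criterion of Hu et al. [14] is the closest to the one studied here, since it also maximizes over labels. Other criteria are consistent for $d\to\infty$ without an upper bound on the order [9, 23]. All of these penalize the number of clusters. They do not cover the penalty of [16], under which a small cluster is much cheaper than a large one.

**Contributions.** We extend the consistency theorem of [16] to unknown $K^*$, to every $K\le N$ and to every diverging degree, with matching negative results.

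1. Recovery of the model has a sharp threshold in the penalty weight (Theorem 1).
2. We find the order of this threshold for all $K$ and all densities. In the main regime we also locate its constant within a factor $1.2$ (Theorem 2).
3. We find the exact exponent of the estimation error. Asymptotic normality holds above one half of the exact recovery threshold and fails below it (Theorem 3).

The misclassification exponent in Theorem 3 is the one known for the procedures cited above. The new points are that a single srGW problem attains it without knowing $K^*$, and that it is also the exact exponent of the extra error on the parameters.

Sections 2 and 3 present the transport problem and the model. Section 4 states the results, which are proved in the appendices.

**Notation.** We write $|\cdot|$ for the largest absolute entry of an array or the cardinality of a set, and $\|\cdot\|_1$ for the sum of absolute entries. We set $p(a|x)=x^a(1-x)^{1-a}$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on the fixed model parameters and may change from line to line. Inequalities are asserted for $N$ large enough.

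## 2 Gromov–Wasserstein

Let $A$ be the adjacency matrix of an undirected graph on $N$ nodes, without loops. Let $\mathcal U_K$ be the set of nonnegative $N\times K$ matrices whose rows sum to $1/N$. For a plan $T\in\mathcal U_K$ and a symmetric $\Theta\in[0,1]^{K\times K}$, the loss and the penalty of [16, 18] are

$$
L(T,\Theta)=-\sum_{i\ne j}\sum_{k,l}\log p(A_{ij}|\Theta_{kl})\,T_{ik}T_{jl},
\qquad
\Omega(T)=\sum_{k=1}^K\Big(\sum_iT_{ik}\Big)^{1/2}.
$$

Diagonal terms are omitted, as in [16], and $0\cdot\infty=0$. We call a plan *hard* if each row has a single nonzero entry.

## 3 Stochastic Block Models

Fix $K^*\ge2$, a probability vector $\alpha^*$ of length $K^*$, and a symmetric $K^*\times K^*$ matrix $S^*$. The labels $Z_i$ are independent with law $\alpha^*$. Given $Z$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means

$$P_{ij}=\Theta^*_{Z_iZ_j},\qquad \Theta^*=\rho S^*,\qquad \rho=\rho_N\in(0,1].$$

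We identify $Z$ with its $N\times K^*$ indicator matrix. The true groups are called *classes* and the fitted groups *clusters*.

**Assumptions.**

- **A1.** The rows of $S^*$ are distinct.
- **A2.** The entries of $S^*$ lie in $[\zeta,1-\zeta]$ for some $\zeta>0$.
- **A3.** $\gamma:=\min_a\alpha^*_a>0$.
- **A4.** $d:=N\rho\to\infty$.

The setting of [16] is $\rho=1$. With high probability the class sizes $N_a$ satisfy

$$\max_a|N_a/N-\alpha_a^*|\le N^{-1/3},\tag{1}$$

and we always work on this event.

**Two benchmarks.** Write $\theta^*=(\alpha^*,S^*)$. The *oracle* estimator $\tilde\theta=(\tilde\alpha,\tilde S)$ consists of the proportions of the true classes and the edge densities between them, the latter divided by $\rho$. It is the maximum likelihood estimator when $Z$ is observed. It is asymptotically normal, at rate $\sqrt N$ for $\tilde\alpha$ and $\sqrt{Nd}$ for $\tilde S$.

The Chernoff information for classifying one node is

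$$
I=\min_{a\ne a'}\max_{0\le t\le1}\Big\{-N\sum_l\alpha_l^*\log\sum_{x\in\{0,1\}}p(x|\Theta^*_{al})^{1-t}p(x|\Theta^*_{a'l})^{t}\Big\}.
$$

Under A1–A3 we have $cd\le I\le Cd$. The exact recovery threshold is $I\sim\log N$ [1].

## 4 Gromov–Wasserstein inference with an unknown number of classes

### 4.1 The penalized estimator

Let $K^*\le K\le N$, where $K$ may depend on $N$, and let $\lambda\ge0$. We study

$$(\hat T,\hat\Theta)\in\operatorname*{argmin}_{T\in\mathcal U_K,\ \Theta}\ L(T,\Theta)+\lambda\,\Omega(T).\tag{2}$$

No lower bound is imposed on the cluster sizes or on the entries of $\Theta$.

**Lemma 1.** *Problem (2) has a solution. If $\lambda>0$, every optimal plan is hard. If $\lambda=0$, every optimal $\hat\Theta$ is also optimal together with some hard plan.*

*Proof.* See Appendix A.1.

We therefore take $\hat T$ hard. We delete its zero columns, together with the corresponding rows and columns of $\hat\Theta$. Let $\hat K$ be the number of remaining clusters, and set

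$$\hat\alpha=\hat T^\top\mathbf 1_N,\qquad \hat S=\hat\Theta/\rho,\qquad \hat\theta=(\hat\alpha,\hat S).$$

Here $\rho$ only normalizes the error. It is not an input of (2).

### 4.2 Consistency and selection of $K$

**Theorem 1.** *Assume A1–A4. There is a number $\lambda_c\ge0$, depending on the model, on $K$ and on the class sizes, but not on the edges, with the following property. For each fixed $\varepsilon\in(0,1)$, with high probability, simultaneously for all $\lambda$ and all solutions of (2):*

1. *If $(1+\varepsilon)\lambda_c\le\lambda\le c\rho$, then $\hat K=K^*$ and, after relabelling the clusters,*
$$\|\hat T-Z/N\|_1+|\hat\theta-\tilde\theta|\le C/d.$$
2. *If $\lambda<(1-\varepsilon)\lambda_c$, then $\hat K>K^*$.*
3. *If $\lambda\ge C\rho$, then $\hat K=1$.*

*Proof.* See Appendix B.2.

In the first case the fitted target graph has exactly $K^*$ nodes, and $\hat\theta\to\theta^*$ in probability. For the penalized estimator, this answers the question on weak isomorphism in the conclusion of [16].

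The number $\lambda_c$ is a minimal penalty in the spirit of Birgé and Massart [6]. To locate it, set

$$\xi=\frac{\rho^{1/4}\min(K,N\sqrt\rho)}{\sqrt N},\qquad \alpha_{\max}=\max_a\alpha_a^*.$$

We also need the ground state constant of the Sherrington–Kirkpatrick model,

$$\mathsf P_*=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^n}\sum_{i<j}g_{ij}\sigma_i\sigma_j,\tag{3}$$

where the $g_{ij}$ are independent standard Gaussians. This limit exists [13] and is positive. Numerical evaluation of the Parisi formula [17] gives $\mathsf P_*\approx0.7632$, a value that the proofs do not use.

**Theorem 2.** *If $K=K^*$, Theorem 1 holds with $\lambda_c=0$. If $K>K^*$, then*

$$c\,\frac{1+\xi}{N}\le\lambda_c\le C\,\frac{1+\xi}{N}.$$

*If moreover $\xi\to0$, then*

$$\frac{2\mathsf P_*^2}{\sqrt2-1}-o(1)\le\frac{N\lambda_c}{\sqrt{\alpha_{\max}}}\le\frac{2\log2}{\sqrt2-1}+o(1).$$

*Proof.* See Appendix B.1.

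The two constants are approximately $2.81$ and $3.35$. For $K>K^*$ there are three regimes.

| Regime | Order of $\lambda_c$ |
|---|---|
| $K\le N^{1/2}\rho^{-1/4}$ or $d\le N^{1/3}$ | $1/N$ |
| $N^{1/2}\rho^{-1/4}\le K\le N\sqrt\rho$ | $K\rho^{1/4}N^{-3/2}$ |
| $K\ge N\sqrt\rho$ and $d\ge N^{1/3}$ | $\rho^{3/4}N^{-1/2}$ |

**Remark 1.** The two terms of $1+\xi$ come from two ways of fitting noise. The first is to cut a class along a spin glass ground state, as in the work of Dembo, Montanari and Sen [11] on extremal cuts. The second is to create many clusters of size about $\rho^{-1/2}$, so that a positive fraction of the pairs of clusters share no edge.

### 4.3 Exact error rates and asymptotic normality

**Theorem 3.** *Assume A1–A4, fix $\varepsilon\in(0,1/2)$ and let $\eta_N\to0$. The following hold with high probability, uniformly over $(1+\varepsilon)\lambda_c\le\lambda\le\eta_N\rho$, with the labelling of Theorem 1.*

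1. *Both $\|\hat T-Z/N\|_1$ and $|\hat\theta-\tilde\theta|$ are at most $e^{-(1-o(1))I}$. If $I\ge(1+\varepsilon)\log N$, both vanish.*
2. *If $I\le(1-\varepsilon)\log N$, both are at least $e^{-(1+o(1))I}$. If in addition $\alpha^*$ is uniform and the rows of $S^*$ are permutations of one another, this lower bound holds for $|\hat S-\tilde S|$ alone.*

*Proof.* See Appendix C.

The additional condition covers the assortative and disassortative models of [16] with equal proportions.

**Corollary 1.** *In the setting of Theorem 3, if $I\ge(\frac12+\varepsilon)\log N$, then $\sqrt{Nd}\,|\hat\theta-\tilde\theta|\to0$ in probability. In particular,*

$$
\sqrt N(\hat\alpha-\alpha^*)\Rightarrow\mathcal N\big(0,\operatorname{diag}(\alpha^*)-\alpha^*\alpha^{*\top}\big),
\qquad
\frac{N(\hat\Theta_{kl}-\Theta^*_{kl})}{\sqrt{\Theta^*_{kl}(1-\Theta^*_{kl})}}\Rightarrow\mathcal N\Big(0,\frac{1+\mathbf 1_{k=l}}{\alpha_k^*\alpha_l^*}\Big).
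$$

*If $I\le(\frac12-\varepsilon)\log N$, then $|\hat\theta-\theta^*|=e^{-(1+o_P(1))I}$, so that $\sqrt N|\hat\theta-\theta^*|\to\infty$ in probability.*

*Proof.* Combine Theorem 3 with $\sqrt d=e^{o(I)}$ and the central limit theorem for $\tilde\theta$. ∎

No choice of penalty extends consistency to bounded degrees.

**Proposition 1.** *Assume A1–A3 and $d\to d_0\in(0,\infty)$. There are no deterministic sequences $K,\lambda$ for which $\hat K=K^*$ w.h.p. and $\hat\theta\to\theta^*$ in probability up to relabelling.*

*Proof.* See Appendix C.3.

### 4.4 Choice of the penalty weight

Let $\bar d$ be the observed average degree, which is of order $d$ w.h.p. Since $\xi\le\sqrt d$, the choice

$$K=N,\qquad\lambda=\bar d^{\,3/4}/N$$

lies w.h.p. in the range of Theorems 1 and 3. It requires no knowledge of the model. When $\xi\to0$, the fixed choice $\lambda=3.35/N$ also works for every model.

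**Remark 2.** Theorem 1 proves that $\lambda\mapsto\hat K$ has a plateau at $K^*$, as observed in [16] near $\lambda=K/(2N)$. That value lies on the plateau when $7\le K\le cd$. Indeed, for $K\le N^{1/4}$ we have $\xi\to0$ and $K/2>3.35$, while for larger $K$ we have $1+\xi=o(K)$. The same value returns a single cluster when $K\ge Cd$.

## 5 Conclusion and perspectives

A single penalized srGW problem recovers the number of classes, the labels and the parameters of an SBM at every diverging degree, without an upper bound on the order. It gives oracle inference on the parameters in a range of degrees where exact recovery of the labels is impossible.

The threshold $\lambda_c$ is sharp, but we have not identified its exact constant. Our results concern the likelihood loss and, like those of [16], global minimizers. Whether block coordinate descent attains the same guarantees remains open.

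## A Preliminary results

Throughout the appendices we condition on labels $Z$ satisfying (1). All estimates are uniform in such $Z$.

### A.1 Proof of Lemma 1 and reduction to partitions

Given $T$, draw a cluster for each node $i$, independently, with law $(NT_{ik})_k$. Let $T'$ be the resulting hard plan. Since $L$ has no diagonal terms, $L(T,\Theta)=\mathbb EL(T',\Theta)$. Jensen's inequality gives $\Omega(T)\ge\mathbb E\Omega(T')$, strictly unless $T$ is hard. There are finitely many hard plans, and for each of them the empirical edge densities give an optimal $\Theta$. All three assertions follow. ∎

A hard plan is a partition $z$ into at most $K$ nonempty clusters. A *cell* of $z$ is the set of unordered pairs of nodes joining two given clusters, or lying within one cluster. Let $\bar A_{ij}$ be the edge density of the cell containing $\{i,j\}$, and define

$$
G(z)=\sum_{i<j}\log\frac{p(A_{ij}|\bar A_{ij})}{p(A_{ij}|P_{ij})},
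\qquad
H(z)=\sum_{i<j}\Big(\sqrt{\bar A_{ij}}-\sqrt{P_{ij}}\Big)^2.
$$

For a family $\mathcal F$ of disjoint nonempty sets of nodes, let $\omega(\mathcal F)=\sum_{B\in\mathcal F}\sqrt{|B|}$. Thus $\omega(z)\ge\sqrt N$ and $\omega(Z)\le\sqrt{K^*N}$.

Put $\kappa=\lambda N/2$. The solutions $\hat z$ of (2) are the maximizers of

$$\Gamma(z)=G(z)-\kappa\sqrt N\,\big(\omega(z)-\omega(Z)\big).$$

In particular, $\Gamma(\hat z)\ge\Gamma(Z)\ge0$.

Give each cluster of $z$ a *type*, namely its most frequent class. Let $y_i$ be the type of the cluster containing $i$, and put

$$b=|\{i:y_i\ne Z_i\}|,\qquad m_a=|\{i:y_i=a\}|.$$

The largest cluster of each type is called *main*. The other clusters form the family $\mathcal E$ of *extra* clusters. Ties are broken by a fixed rule. The pair $(y,\mathcal E)$ determines $z$.

**Lemma A.1.** *For every partition,*

$$H(z)\ge c_2db,\qquad \sqrt N\big(\omega(z)-\omega(Z)\big)\ge\tfrac12\sqrt N\,\omega(\mathcal E)-C_2b.$$

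*Proof.* Within each cluster, pair nodes of different classes until all remaining nodes have the same class. This gives at least $b/2$ disjoint pairs. For such a pair $(i,i')$ and any $j\ne i,i'$, we have $\bar A_{ij}=\bar A_{i'j}$. The two corresponding terms of $H$ therefore sum to at least $\frac12(\sqrt{P_{ij}}-\sqrt{P_{i'j}})^2$. By A1 and (1), the sum over $j$ is at least $cd$. Each term of $H$ is used at most twice, which proves the first bound.

Suppose the main cluster of type $a$ has size $n$, and the extra clusters of that type contribute $w$ to $\omega(\mathcal E)$. Then $m_a\le n+\sqrt n\,w\le(\sqrt n+w/2)^2$. Summing over types gives $\omega(z)\ge\sum_a\sqrt{m_a}+\omega(\mathcal E)/2$. Finally, $|\sqrt{m_a}-\sqrt{N_a}|\le b/\sqrt{N_a}$. ∎

### A.2 A uniform bound on the likelihood

**Lemma A.2.** *Consider a fixed cell of $n$ pairs, with contributions $G_0$ and $H_0$ to $G$ and $H$. Put $u=\rho n$. Then*

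$$\mathbb Ee^{G_0}\le n+1,\qquad \log\mathbb Ee^{(G_0+H_0)/4}\le C\min\{u^{1/4},u^{3/4},\log(e+u)\}.$$

*Proof.* Let $O$ be the number of edges in the cell. Let $g_j,h_j$ be the contributions obtained by replacing the density $O/n$ with the constant $j/n$. Then $\mathbb Ee^{g_j}\le1$, and summing over $0\le j\le n$ gives the first claim.

The inequality $\sqrt{xP}+\sqrt{(1-x)(1-P)}\le1-\frac12(\sqrt x-\sqrt P)^2$ gives $\mathbb Ee^{(g_j+h_j)/2}\le1$. For $u\ge1$, two applications of Cauchy–Schwarz then yield

$$\mathbb Ee^{(G_0+H_0)/4}\le\sum_j\mathbb P(O=j)^{1/2}\le C\big(\mathbb E(1+O)^2\big)^{1/2}\le Cu.$$

For $u\le1$, use $h_j\le j+u$ and $\mathbb P(O=j)\le u^j/j!$. Hölder's inequality with exponents $4/3$ and $4$ gives

$$\mathbb Ee^{(G_0+H_0)/4}\le\sum_{j\ge0}(u^j/j!)^{3/4}e^{(j+u)/4}\le e^{u/4}(1+Cu^{3/4}).$$

These two bounds imply the second claim. ∎

Let $\phi(m)=m\log(eN/m)$, with $\phi(0)=0$. This function increases on $[0,N]$. For integers $1\le m\le N$,

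$$\binom Nm\le e^{\phi(m)},\qquad \max(m,\log N)\le\phi(m)\le2\sqrt{Nm}.$$

For a family $\mathcal F$ of at most $K$ disjoint nonempty sets, define

$$\Psi(\mathcal F)=\rho^{1/4}\min(|\mathcal F|,N\sqrt\rho)\,\omega(\mathcal F),\qquad \Phi(\mathcal F)=\Psi(\mathcal F)+\sum_{B\in\mathcal F}\phi(|B|).$$

Since $|\mathcal F|\le\min(K,\omega(\mathcal F))$, we have

$$\Psi(\mathcal F)\le\min\{\xi\sqrt N\,\omega(\mathcal F),\ \omega(\mathcal F)^2\}.\tag{4}$$

We use the weighted union bound familiar from minimum complexity estimation [3]. Given variables $X_s$ and weights $w_s>0$, with probability at least $1-N^{-2}\sum_sw_s$,

$$X_s\le\log\mathbb Ee^{X_s}+\log(1/w_s)+2\log N\quad\text{for all }s.\tag{5}$$

**Lemma A.3.** *With probability at least $1-C/N^2$, both of the following hold.*

*(a) For every family $\mathcal F$ as above, the cells between and within its members contribute at most $C_1(\Phi(\mathcal F)+\log N)$ to $G$.*

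*(b) For every partition, $G(z)+H(z)\le C_1\big(\phi(b)+\Phi(\mathcal E)+\log N\big)$.*

*Proof.* Distinct cells are independent. By Cauchy–Schwarz,

$$\sum_{B,B'\in\mathcal F}(\rho|B||B'|)^{1/4}\le\rho^{1/4}|\mathcal F|\,\omega(\mathcal F),\qquad\sum_{B,B'\in\mathcal F}(\rho|B||B'|)^{3/4}\le\rho^{3/4}N\omega(\mathcal F).$$

By Lemma A.2, the cells of $\mathcal F$ thus contribute at most $C\Psi(\mathcal F)$ to $\log\mathbb Ee^{(G+H)/4}$.

Give $\mathcal F$ the weight $w(\mathcal F)=\prod_{B\in\mathcal F}N^{-1}e^{-\phi(|B|)}$. These weights sum to at most

$$\exp\Big(\sum_{B\ne\emptyset}N^{-1}e^{-\phi(|B|)}\Big)\le e.$$

Now (5) proves (a).

For (b), at most $K^*(K^*+|\mathcal E|)$ cells involve a main cluster. Each contributes at most $C\log N$ to the logarithmic moment, and $|\mathcal E|\log N\le\Phi(\mathcal E)$. The weights $w(y)=(2K^*)^{-b}e^{-\phi(b)}$ sum to at most $2$. Apply (5) to $(G+H)/4$ with weights $w(y)w(\mathcal E)$. ∎

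We record two consequences. First, (4) and $\phi(b)\le N$ give

$$G(z)+H(z)\le C(1+\xi)\sqrt N\,\omega(z).\tag{6}$$

Second, suppose that $\kappa\le c_1d$, where $c_1=c_2/(4C_2)$. Lemma A.1 gives $H/2-C_2\kappa b\ge c_2db/4$. Also, $\phi(b)-tb\le Ne^{-t}$ for every $t\ge0$. Hence every partition satisfies

$$\Gamma(z)+\tfrac12H(z)+\tfrac\kappa2\sqrt N\,\omega(\mathcal E)\le C_1\big(\Phi(\mathcal E)+r_N\big),\tag{7}$$

where $r_N=Ne^{-c_3d}+\log N=o(N)$ and $c_3=c_2/(4C_1)$.

### A.3 Merging a small cluster

Let $\operatorname{vol}(B)$ be the number of edges meeting $B$. We have $\mathbb Ee^{\operatorname{vol}(B)}\le e^{2d|B|}$. A union bound shows that, with probability at least $1-1/N$,

$$\operatorname{vol}(B)\le2d|B|+3\phi(|B|)\quad\text{for all }B.\tag{8}$$

In particular, the total number $e_A$ of edges is at most $CNd$.

**Lemma A.4.** *Assume (8). Suppose that a maximizer of $\Gamma$ has a cluster $B'$ of size $m'\ge N/(2K^*)$ and a cluster $B$ of size $m\le m'/8$. With $J=\log(eN/m)$,*

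$$\kappa\sqrt{N/m}\le C(d+J)J.$$

*Proof.* Consider pooling two cells with $n$ pairs and $O$ edges in total. Suppose the first has $wn$ pairs and $O_1$ edges, where $w\le1/2$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, the loss in maximized log-likelihood is

$$O\,\mathrm{kl}\Big(\frac{O_1}{O},w\Big)+(n-O)\,\mathrm{kl}\Big(\frac{wn-O_1}{n-O},w\Big).$$

Convexity on $[0,w]$ and on $[w,1]$ gives $\mathrm{kl}(x,w)\le2|x-w|\log(1/w)$. The loss is therefore at most

$$4|O_1-wO|\log(1/w)\le4(O_1+wO)\log(1/w).$$

To merge $B$ with $B'$, pool the cells $(B,B'')$ and $(B',B'')$ for every other cluster $B''$. Next pool $(B,B)$ with $(B,B')$ if $m\ge2$, and then pool the result with $(B',B')$.

In every case $m/(4N)\le w\le\min(1/2,Cm/N)$. Over all these operations, the counts $O_1$ sum to at most $2\operatorname{vol}(B)$ and the counts $O$ to at most $2e_A$. By (8), $G$ decreases by at most $Cm(d+J)J$.

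The penalty decreases by $\kappa\sqrt N(\sqrt m+\sqrt{m'}-\sqrt{m+m'})\ge\kappa\sqrt{Nm}/2$. Optimality gives the claim. ∎

## B Selection of $K$

### B.1 The critical weight (Theorem 2)

For $K=K^*$, set $\lambda_c=0$; this case is treated in B.2. In this subsection $K>K^*$.

Put $\kappa_0=\mathsf P_*^2\sqrt{\alpha_{\max}}$. Fix $0<\delta\le(\sqrt2-1)/\sqrt{K^*}$ so small that

$$C_1\Big(3\delta+\sup_{0<u\le9\delta^2}\sqrt u\log(e/u)\Big)\le\kappa_0/4.\tag{9}$$

Define

$$
M(z)=\sqrt N\max\{\omega(z)-\omega(Z),\,\delta\sqrt N\},\qquad
\Lambda=\max_z\frac{G(z)}{M(z)},\qquad
\lambda_c=\frac2N\,\mathbb E[\Lambda\mid Z].
$$

We have $\Lambda\ge0$, $M(z)\ge\delta N$ and $\sqrt N\omega(z)\le CM(z)$. By (6), w.h.p.

$$\Lambda\le C(1+\xi).\tag{10}$$

The next lemma transfers high-probability bounds on $\Lambda$ to its mean. Theorem 2 thus follows from (10) and Lemmas B.1, B.2 and B.4.

**Lemma B.1.** $\operatorname{Var}(\Lambda)\to0$.

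*Proof.* Let $z$ attain $\Lambda$. Given $A$, resampling $A_{ij}$ changes it with probability at most $A_{ij}+\rho$. Let $\Delta_{ij}$ be the positive part of the resulting decrease of $G(z)$.

Changing one entry alters the maximized log-likelihood of a cell of $n$ pairs by at most $1+\log n$. It alters the true log-likelihood by at most $C\log N$. Thus $\Delta_{ij}\le C\log N$.

Keeping the old fitted densities also shows that $\Delta_{ij}\le|\operatorname{logit}\bar A_{ij}-\operatorname{logit}P_{ij}|$. By A2, this is at most $C|\sqrt{\bar A_{ij}}-\sqrt{P_{ij}}|/\sqrt\rho$ whenever the last ratio is below a small constant. Consequently,

$$\Delta_{ij}^2\le C\log^2N\,\min\Big\{1,\ \rho^{-1}\Big(\sqrt{\bar A_{ij}}-\sqrt{P_{ij}}\Big)^2\Big\}.$$

The Efron–Stein inequality states that $\operatorname{Var}\Lambda\le\sum_{i<j}\mathbb E(\Lambda-\Lambda^{ij})_+^2$, where $\Lambda^{ij}$ is the value after resampling $A_{ij}$. It gives

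$$\operatorname{Var}\Lambda\le C\log^2N\ \mathbb E\min\Big\{\frac{e_A+N^2\rho}{N^2},\ \frac{H(z)}{\rho M(z)^2}\Big\}.$$

The first term in the minimum is at most $2$ and has mean at most $2\rho$. Since $G(z)\ge0$, (6) bounds the second by $C(1+\xi)/d$, outside an event of probability $C/N^2$. Hence

$$\operatorname{Var}\Lambda\le C\log^2N\,\min\{\rho,(1+\xi)/d\}\le C\log^2N\,\sqrt{(1+\xi)/N}.$$

This tends to zero because $\xi\le\sqrt N$. ∎

**Lemma B.2.** *With high probability, $\Lambda\ge\kappa_0/(\sqrt2-1)-o(1)$ and $\Lambda\ge c\xi$.*

*Proof.* Consider the largest class. Let $n\ge N/K^*$ be its size and $q$ its internal edge probability.

*One cut.* Inside this class put $W_{ij}=(A_{ij}-q)/\sqrt{q(1-q)}$, and let

$$X=\max_{\sigma\in\{\pm1\}^n}n^{-1/2}\sum_{i<j}W_{ij}\sigma_i\sigma_j.$$

We first show that $X/n\to\mathsf P_*$ in probability, by the usual universality argument (see [7]). Replacing the maximum by $\beta^{-1}\log\sum_\sigma\exp(\beta\,\cdot)$ changes it by at most $n\log2/\beta$. The third derivative of this smooth function in any one entry is at most $C\beta^2n^{-3/2}$ in absolute value. Moreover, $\mathbb E|W_{ij}|^3\le C/\sqrt\rho$.

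Replace the entries one at a time by standard Gaussians, which have the same first two moments. Taylor's formula bounds the total change of expectation by $C\beta^2n/\sqrt d$. Letting $N\to\infty$ and then $\beta\to\infty$, (3) gives $\mathbb EX/n\to\mathsf P_*$. Efron–Stein gives $\operatorname{Var}X\le n$, which proves the convergence.

Let $z$ be obtained from $Z$ by splitting this class along a maximizing $\sigma$. Inside the class, use the probabilities $q+2\mathsf P_*\sigma_i\sigma_j\sqrt{q(1-q)/n}$, which lie in $(0,1)$ and are constant on cells. Elsewhere use $P_{ij}$. Since $|W_{ij}|/\sqrt n\le C/\sqrt d$,

$$
\begin{aligned}
G(z)&\ge\sum_{i<j}\log\Big(1+\frac{2\mathsf P_*\sigma_i\sigma_jW_{ij}}{\sqrt n}\Big)\\
&\ge2\mathsf P_*X-(1+o(1))\frac{2\mathsf P_*^2}{n}\sum_{i<j}W_{ij}^2
=(\mathsf P_*^2+o_P(1))\,n.
\end{aligned}
$$

Our choice of $\delta$ gives $M(z)\le(\sqrt2-1)\sqrt{Nn}$. This proves the first bound, and also the second when $\xi\le1$.

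*Many small clusters.* Suppose $\xi\ge1$. Set

$$m=\lceil\rho^{-1/2}\rceil,\qquad k=\Big\lfloor\frac{\min(K,N\sqrt\rho)}{4K^*}\Big\rfloor.$$

Then $k\ge c\sqrt N$, $km\le n/2$ and $K^*+k\le K$. Form $z$ by removing $k$ fixed disjoint sets of size $m$ from the largest class and making each a cluster.

Every cell has constant $P_{ij}$, so it contributes a nonnegative amount to $G$. We have $\zeta\le-m^2\log(1-q)\le4/\zeta$. A cell between two new clusters therefore has no edge with probability at least $e^{-4/\zeta}$, and in that case contributes at least $\zeta$. By independence, $G(z)\ge ck^2$ w.h.p. Since $M(z)\le C\sqrt N\,k\rho^{-1/4}$, we obtain $\Lambda\ge c\xi$. ∎

The upper constant comes from an entropy inequality. Put $c_0=\log2/(\sqrt2-1)$.

**Lemma B.3.** *Every finite probability vector $\pi$ satisfies*

$$\operatorname{Ent}(\pi):=-\sum_j\pi_j\log\pi_j\le c_0\Big(\sum_j\sqrt{\pi_j}-1\Big).$$

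*Proof.* Write $s(\pi)=\sum_j\sqrt{\pi_j}$. Jensen's inequality gives $\operatorname{Ent}(\pi)\le2\log s(\pi)$. This proves the claim when $s(\pi)\ge\sqrt2$, because $\log s/(s-1)$ decreases.

Otherwise $\max_j\pi_j\ge s(\pi)^{-2}>1/2$. Write $\pi=(1-v,v\pi')$ with $v<1/2$; the case $v=0$ is trivial. Let $h$ be the binary entropy. The derivative of $h(v)/\sqrt{v(1-v)}$ has the sign of $(1-v)\log(1-v)-v\log v$. The latter is concave on $[0,1/2]$ and vanishes at both endpoints, so it is nonnegative. With $x=2\sqrt{v(1-v)}\le1$, it follows that

$$h(v)\le x\log2\le c_0(\sqrt{1+x}-1)=c_0(\sqrt v+\sqrt{1-v}-1).$$

Also $v\operatorname{Ent}(\pi')\le2v(s(\pi')-1)\le c_0\sqrt v\,(s(\pi')-1)$, since $2\sqrt v\le\sqrt2<c_0$. Adding the two bounds proves the lemma. ∎

**Lemma B.4.** *If $\xi\to0$, then $\Lambda\le c_0\sqrt{\alpha_{\max}}+o(1)$ with high probability.*

*Proof.* For a partition with $k$ clusters, write $G=G'+G''$. Here $G''$ collects the cells between and within clusters of size at most $N/\log N$. At most $k\log N$ cells remain, so Lemma A.2 gives $\log\mathbb Ee^{G'}\le2k\log^2N$. Define

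$$\mathcal I(z)=\sum_a\ \sum_{B\text{ of type }a}|B|\log(m_a/|B|).$$

Given $y$ and $k$, there are at most $(K^*N)^k$ lists of sizes and types. By the multinomial bound, each list corresponds to at most $e^{\mathcal I(z)}$ partitions. The weights $w(y)(2K^*N)^{-k}e^{-\mathcal I(z)}$ thus sum to at most $2$. By (5), w.h.p. every partition satisfies

$$G'\le\mathcal I(z)+C\phi(b)+Ck\log^2N.\tag{11}$$

Now let $z$ attain $\Lambda$, and put $s=\omega(z)/\sqrt N$. Jensen's inequality gives $\sum_{B\in z}\phi(|B|)\le N(1+2\log s)$. Lemmas A.3(b) and B.2 then yield

$$\kappa_0(s-\sqrt{K^*})\le G(z)/N\le C(1+\log s+\xi s).$$

Hence $s\le C$, and $k\le\omega(z)\le C\sqrt N$. By (6) and Lemma A.1, $b\le CN/d$. The last two terms of (11) are therefore $o(N)$, and $m_a=N_a+o(N)$.

Clusters of size at most $N/\log N$ satisfy $\phi(|B|)=o(\sqrt{N|B|})$ uniformly. Lemma A.3(a) and (4) give $G''\le o(N)$. Applying Lemma B.3 within each type, we conclude that

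$$
\begin{aligned}
G(z)&\le c_0\sqrt{\max_am_a}\,\Big(\omega(z)-\sum_a\sqrt{m_a}\Big)+o(N)\\
&\le c_0\sqrt{\alpha_{\max}}\,M(z)+o(N).
\end{aligned}
$$

Divide by $M(z)\ge\delta N$. ∎

### B.2 Proof of Theorem 1

We work on the events of Lemma A.3 and (8). For $K>K^*$ we also assume $\Lambda\ge\kappa_0$ and $\Lambda=(1+o(1))N\lambda_c/2$. These events have high probability and do not depend on $\lambda$. In parts 1 and 2 we have $\kappa\le c_1d$, by the choice of $c$ in part 1 and by $N\lambda_c\le C(1+\sqrt d)$ in part 2. Thus (7) applies.

*A preliminary bound.* If $\omega(z)\le(\sqrt{K^*}+1)\sqrt N$, then $\Phi(\mathcal E)\le CN$ by (4). So (7) and Lemma A.1 give

$$\Gamma(z)\ge0\ \text{ and }\ \omega(z)\le(\sqrt{K^*}+1)\sqrt N\quad\Longrightarrow\quad b\le CN/d.\tag{12}$$

When $b\le CN/d$, every class is the type of some cluster. A partition with at most $K^*$ clusters has $\omega(z)\le\sqrt{K^*N}$. If it also has $\Gamma(z)\ge0$, then

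$$z\text{ has exactly }K^*\text{ clusters},\qquad\mathcal E=\emptyset,\qquad\Gamma(z)\le C_1r_N.\tag{13}$$

*Part 1.* If $K=K^*$, (12) and (13) apply directly to $\hat z$.

If $K>K^*$, then $\kappa>\Lambda\ge\kappa_0$. Any partition with $\omega(z)-\omega(Z)\ge\delta\sqrt N$ has $\Gamma(z)\le(\Lambda-\kappa)M(z)<0$. Hence $\omega(\hat z)-\omega(Z)<\delta\sqrt N$. By (12), $b\le CN/d$, and Lemma A.1 gives $\omega(\mathcal E)\le3\delta\sqrt N$.

Every extra cluster thus has size at most $9\delta^2N$. By (4) and (9), $C_1\Phi(\mathcal E)\le\kappa_0\sqrt N\omega(\mathcal E)/4$. Inserting this in (7) gives

$$\sqrt N\,\omega(\mathcal E)\le C(Ne^{-c_3d}+\log N).$$

The extra clusters contain at most $\omega(\mathcal E)^2=o(N)$ nodes, so some main cluster has size at least $N/(2K^*)$.

Suppose an extra cluster of size $m\ge1$ exists. Since $\log N=o(\sqrt N)$, the last display implies $\sqrt{m/N}\le Ce^{-c_3d}$. Thus $N/m\to\infty$ and $d\le C\log(eN/m)$. Lemma A.4 now gives $\kappa_0\sqrt{N/m}\le C\log^2(eN/m)$, which is impossible. Therefore $\mathcal E=\emptyset$ and $\hat K=K^*$.

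In both cases, label the clusters by their types. Let $D=\{i:\hat z_i\ne Z_i\}$, so that $|D|=b$. Passing from $Z$ to $\hat z$ changes each cell size by $O(Nb)$ and each edge count by at most $\operatorname{vol}(D)$. Cell sizes are of order $N^2$ and edge counts are $O(Nd)$. By (8),

$$\|\hat T-Z/N\|_1=\frac{2b}N,\qquad|\hat\theta-\tilde\theta|\le C\,\frac{db+\phi(b)}{Nd}.\tag{14}$$

Both quantities are at most $C/d$.

*Part 2.* The statement is empty if $K=K^*$. Otherwise, a partition attaining $\Lambda$ has $\Gamma(z)\ge(\Lambda-\kappa)M(z)\ge c\varepsilon N$. By (13), no partition with at most $K^*$ clusters reaches this value.

*Part 3.* Let $z_0$ be the partition with one cluster. Using the constant probability $\zeta\rho$ gives $G(z_0)\ge-e_A\log(1/\zeta)\ge-CNd$. Comparing $\hat z$ with $z_0$ and using (6), we get

$$\kappa\big(\omega(\hat z)-\sqrt N\big)\le Cd\,\omega(\hat z).$$

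If $\kappa/d$ exceeds a large constant, then $\omega(\hat z)\le1.01\sqrt N$. The largest cluster then has size at least $N^2/\omega(\hat z)^2\ge0.98N$. If another cluster existed, Lemma A.4 would give $\kappa\le C(d+J)J\sqrt{m/N}\le Cd$. This is a contradiction when $\kappa/d$ is large enough. ∎

## C Estimation of the labels and of $\Theta$

### C.1 Upper bounds in Theorem 3

Let $\eta=\max(\eta_N,d^{-1/4})$. By Theorem 1, w.h.p. $\hat K=K^*$, $b\le\eta N$ and $|\hat\theta-\theta^*|\le\eta$. We also have $\kappa\le\eta d$.

For a labelling $z$ with error set $D=\{i:z_i\ne Z_i\}$, and for $i\in D$, put

$$
X_i(z)=\sum_{j\notin D}\Big(\log\frac{p(A_{ij}|\Theta^*_{z_iZ_j})}{p(A_{ij}|P_{ij})}+C\eta A_{ij}\Big)+C\sum_{j\in D}A_{ij}+C\eta d.
$$

For $C$ large enough, $X_i(\hat z)\ge0$ for every misclassified node $i$. Indeed, returning $i$ to its true cluster while keeping $\hat\Theta$ cannot improve the objective. This move changes the penalty by at most $C\kappa$. Each pair with $j\in D$ contributes at most $C(A_{ij}+\rho)$ to the log-likelihood ratio. For $j\notin D$, replacing $\hat\Theta$ by $\Theta^*$ costs at most $C\eta(A_{ij}+\rho)$.

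Now fix $z$ with $1\le b=|D|\le\eta N$. For $i\in D$, let $t_i\in[0,1]$ attain the maximum in the definition of $I$ for the pair $(Z_i,z_i)$. Then

$$\mathbb P\big(X_i(z)\ge0\text{ for all }i\in D\big)\le\mathbb E\exp\Big(\sum_{i\in D}t_iX_i(z)\Big)\le e^{-b(I-C_4\eta d)}.$$

To see the last bound, factor the expectation over pairs. Class $l$ has $N(\alpha^*_l+O(\eta))$ nodes outside $D$, so the pairs joining a given $i\in D$ to the complement of $D$ contribute at most $e^{-I+C\eta d}$. The pairs inside $D$ contribute at most $e^{C\rho b^2}\le e^{C\eta db}$.

There are at most $(eK^*N/b)^b$ labellings with $b$ errors. The union bound over integers $b\ge\max\{1,Ne^{-I+(C_4+1)\eta d}\}$ is therefore at most

$$\sum_{b\ge1}(eK^*e^{-\eta d})^b\to0.$$

Hence $b\le Ne^{-(1-o(1))I}$ w.h.p. Part 1 follows from (14), the monotonicity of $\phi$, and the fact that $b$ is an integer. ∎

### C.2 Lower bounds in Theorem 3

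The errors made on different nodes could in principle cancel in $\hat\theta$. We exclude this by writing the objective as a smooth function of $\hat\theta$, and then showing that its maximum exceeds its value at $Z$ by a definite amount.

Define $\chi(s)=s\log s+\rho^{-1}(1-\rho s)\log(1-\rho s)$ and

$$F(\alpha,S)=\sum_{k,l}\Big(\alpha_k\alpha_l-\mathbf 1_{k=l}\frac{\alpha_k}N\Big)\chi(S_{kl})-\frac\lambda\rho\sum_k\sqrt{\alpha_k}.$$

A partition with $K^*$ clusters and empirical parameter $\theta$ has penalized log-likelihood $e_A\log\rho+\frac{Nd}2F(\theta)$. Thus

$$\Gamma(\hat z)-\Gamma(Z)=\frac{Nd}2\big(F(\hat\theta)-F(\tilde\theta)\big).\tag{15}$$

When $\lambda/\rho$ is bounded, the first two derivatives of $F$ are bounded on a fixed neighbourhood of $\theta^*$, uniformly in $N$.

**Lemma C.1.** *Suppose that $d$ is bounded away from zero and $d=O(\log N)$. Let $a\ne a'$, and let $x\in\mathbb N^{K^*}$ satisfy $|x|=O(d)$. Fix a set $V$ of $\lfloor\gamma N/(4+4d)\rfloor$ nodes of class $a$. Let $q_x$ be the probability that a given node of $V$ has, for each $l$, exactly $x_l$ neighbours in class $l$ outside $V$. Put*

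$$u(x)=\sum_l\Big(x_l\log\frac{S^*_{a'l}}{S^*_{al}}-d\alpha_l^*(S^*_{a'l}-S^*_{al})\Big).$$

*If $q_x|V|\to\infty$, then w.h.p. there is a set $R\subset V$ with $|R|\ge q_x|V|/4$ such that, for all $\kappa\ge0$,*

$$\Gamma(\hat z)-\Gamma(Z)\ge|R|\big(u(x)-C(1+\kappa)\big).$$

*Proof.* The number of edges inside $V$ is binomial with mean at most $|V|/8$. So w.h.p. at least half of the nodes of $V$ have no neighbour in $V$. Let $R$ consist of those among them with neighbour counts $x$. The edges leaving distinct nodes of $V$ are independent of each other and of the edges inside $V$. Hence $|R|\ge q_x|V|/4$ w.h.p.

Starting from $Z$, move $R$ to cluster $a'$ and keep the matrix $\rho\tilde S$. With high probability $|\tilde\theta-\theta^*|\le N^{-1/3}$. Moreover $N\rho^2=o(1)$, $\rho|V|=O(1)$, and $R$ contains no edge. The log-likelihood therefore changes by $|R|(u(x)+O(1))$. The penalty increases by at most $C\kappa|R|$. The claim follows from the optimality of $\hat z$. ∎

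Assume now that $I\le(1-\varepsilon)\log N$, so that $d=O(\log N)$. For $a\ne a'$, let

$$f(t)=\sum_l\alpha_l^*\Big((1-t)S^*_{al}+tS^*_{a'l}-(S^*_{al})^{1-t}(S^*_{a'l})^t\Big).$$

By A1, $f$ is strictly concave. It vanishes at $0$ and $1$, so its maximizer $t_*$ lies in $(0,1)$. Choose the pair $(a,a')$ minimizing $f(t_*)$. Then $I=(1+o(1))\,df(t_*)$.

Fix $t\in(t_*,1)$ and take $x_l=\lfloor d\alpha_l^*(S^*_{al})^{1-t}(S^*_{a'l})^t\rfloor$. Direct substitution and Stirling's formula give

$$u(x)=-df'(t)+O(1),\qquad\log q_x=-d\big(f(t)-tf'(t)+o(1)\big).$$

Here $f'(t)<0$, and $f(t)-tf'(t)\to f(t_*)$ as $t\downarrow t_*$. For $t$ close enough to $t_*$ we have $q_x|V|\to\infty$. Since $\kappa=o(d)$, Lemma C.1 and (15) give $F(\hat\theta)-F(\tilde\theta)\ge c|f'(t)|\,q_x/d$. Letting $t\downarrow t_*$ slowly, we obtain w.h.p.

$$F(\hat\theta)-F(\tilde\theta)\ge e^{-(1+o(1))I}.\tag{16}$$

As $F$ is Lipschitz near $\theta^*$, this proves the lower bound on $|\hat\theta-\tilde\theta|$. The lower bound on $b/N$ then follows from (14).

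Finally, suppose that $\alpha^*$ is uniform and that the rows of $S^*$ are permutations of one another. Then $\nabla_\alpha F(\theta^*)$ is a constant vector up to $O(1/N)$, while the entries of $\hat\alpha-\tilde\alpha$ sum to zero. Consequently,

$$F(\hat\theta)-F(\tilde\theta)\le C|\hat S-\tilde S|+C|\hat\alpha-\tilde\alpha|\big(|\hat\theta-\theta^*|+|\tilde\theta-\theta^*|+N^{-1}\big).$$

By part 1 and $N^{-1/3}\le e^{-I/3}$, the second term is at most $e^{-(4/3-o(1))I}$. Together with (16), this gives $|\hat S-\tilde S|\ge e^{-(1+o(1))I}$. ∎

### C.3 Proof of Proposition 1

Suppose that the estimator is consistent. Along a subsequence, $\kappa$ is either bounded or tends to infinity.

If $\kappa$ is bounded, (15) gives $\Gamma(\hat z)-\Gamma(Z)=o_P(N)$. By A1, choose $a,a',l$ with $S^*_{a'l}>S^*_{al}$. Let $x_l$ be a large constant and let the other entries of $x$ vanish, so that $u(x)-C(1+\kappa)\ge1$. Both $q_x$ and $|V|/N$ are bounded away from zero. By Lemma C.1, $(\Gamma(\hat z)-\Gamma(Z))/N$ is then bounded away from zero w.h.p., a contradiction.

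Suppose instead that $\kappa\to\infty$. The likelihood part of (15) and Lemma A.2 give $G(\hat z)=O_P(N)$. The one-cluster partition satisfies $G(z_0)\ge-e_A\log(1/\zeta)=-O_P(N)$. Its penalty is smaller than that of $\hat z$ by

$$\kappa N\Big(\sum_a\sqrt{\alpha_a^*}-1+o_P(1)\Big).$$

Since $K^*\ge2$, the sum exceeds $1$. Thus $\Gamma(z_0)>\Gamma(\hat z)$ w.h.p., which is again a contradiction. ∎
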